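\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ust}{^{\star}}
\newcommand{\eps}{\epsilon}

\title{Weighted Sums Characterize the Achievable Regret Vectors in Constrained Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
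An agent controls an unknown Markov Decision Process (MDP) for $T$ steps and maximizes its reward subject to $M$ average cost constraints. Singh, Gupta and Shroff measured its performance by an $M+1$ dimensional regret vector $\Delta$, and asked which regret vectors are achievable. We answer this question for every class of MDPs in which some state is revisited within expected time $H$.

A bound $\Delta\le z$ can be maintained at all times only if, for each weight vector $w\ge0$, some algorithm maintains the scalar bound $w\cdot\Delta\le w\cdot z$. We prove that this necessary condition is also sufficient, up to a factor $O(M^2\log T+M\log^2T)$, for all $z$ above the noise level $\tilde O(\sqrt{HMT})$. The resulting guarantee holds on every time window, needs no strict feasibility, and does not involve the numbers of states and actions. The quadratic dependence on $M$ is exact: a factor $\Omega(M^2\log T/\log M)$ cannot be avoided.

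We also prove that learning under all cost thresholds is equivalent, up to polynomial factors in $M$ and $\log T$, to unconstrained learning under all weights. The characterization fails if only the final time counts, or if the MDPs are merely communicating.
\end{abstract}

\section{Introduction}
In reinforcement learning (RL) an agent steers a controlled Markov process whose transition probabilities it does not know. Often each step also consumes resources. A wireless node, for example, may have to deliver as many packets as it can while keeping its power, and the interference it causes at each neighbor, within budgets. Such problems are modeled by constrained MDPs (CMDPs)~\cite{altman}. The node cares about every stretch of time, since a battery cannot lend energy against future savings. Its state space is large, but the unknown part of the dynamics is usually structured. What it can achieve therefore depends on the class $\cM$ of MDPs that it regards as possible.

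Singh, Gupta and Shroff~\cite{sgs} collected the reward regret and the $M$ cost regrets in a vector $\Delta$, and asked for the set of achievable regret vectors. For the class of tabular MDPs they gave an inner bound of order $T^{2/3}$, and an outer bound of order $\sqrt T$ on one weighted sum of the regrets.

Weighted sums give an outer bound for any class. If $\Delta\le z$ can be guaranteed, then so can $w\cdot\Delta\le w\cdot z$ for each $w\ge0$. This condition looks weak. A different algorithm may be used for each $w$, and that algorithm may violate individual constraints at a linear rate. It need not even maximize the weighted payoff. Our main result is that, nevertheless, there is essentially no other obstruction.

\section{Previous Works and Our Contributions}
\textit{RL Algorithms for Specific Classes of CMDPs}: Regret bounds are known for episodic tabular CMDPs~\cite{efroni}, for communicating MDPs with vector payoffs~\cite{cheung}, and for ergodic and weakly communicating CMDPs~\cite{cjl}. Under strict feasibility, recent efficient algorithms attain $\tilde O(T^{2/3})$ for weakly communicating linear CMDPs~\cite{ybl1} and $\tilde O(\sqrt T)$ for tabular ones~\cite{ybl2}. Each of these analyses is tied to its model class.

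\textit{Approachability and Reductions}: Blackwell~\cite{blackwell} proved that in a known game a convex set is approachable if and only if every half-space containing it is. This was extended to Markov models with a recurrent state in~\cite{ss}, and linked to online learning in~\cite{abh}. Two works on unknown models are closest to ours. Mannor and Shimkin~\cite{ms} run one learner for each direction in a grid and obtain asymptotic guarantees. Miryoosefi et al.~\cite{appropo} let an online learner choose the direction, ask an RL oracle only for a policy in the corresponding half-space, and cache old policies. We use all three of these ideas. Their guarantee concerns the final policy, and does not charge for what the oracle loses while it learns. Other reductions call an RL solver for each new reward, or use a learner that handles changing rewards~\cite{zahavy}, or need a reward-free solver~\cite{mj}. To our knowledge, no necessary and sufficient condition for achieving a regret vector in a general class was known.

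Our contributions are as follows.
\begin{enumerate}
\item We characterize the achievable regret vectors of an arbitrary class with a recurrent state (Theorem~\ref{th:main}). This yields a version of Blackwell's theorem for unknown environments that preserves learning rates (Corollary~\ref{cor:blackwell}).
\item We show that the gap between the necessary and the sufficient condition is $M^2$, up to logarithms (Theorem~\ref{th:lower}). We also show that the two main hypotheses cannot be dropped (Proposition~\ref{prop:fail}).
\item When the thresholds are allowed to vary, we show that the achievable set is determined by the ordinary regrets of the unconstrained weighted problems (Theorem~\ref{th:converse}).
\end{enumerate}
We borrow the center-of-gravity method and the pyramid construction from convex optimization~\cite{ny,gls}. The lower bound draws on string guessing~\cite{bgp} and on the limits of parallel queries~\cite{nem}.

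\subsection{Failure of Blackwell's strategy under learning}
Blackwell's strategy changes $w$ all the time, whereas a learner is only guaranteed to work for one fixed $w$. Suppose that each learner loses $\sqrt n$ in $n$ steps. Restarting every $n$ steps gives the bound $T/\sqrt n+\sqrt{nT}$, which is at least $T^{3/4}$. Keeping a learner for each point of a grid of mesh $\eps$ gives $\eps T+\sqrt{T\eps^{-M}}$, which is at least $T^{(M+1)/(M+2)}$. Both lose the rate.

Nor can one assume that the Lagrangian problems are learnable. Let the reward be constant, let a known action meet the threshold exactly, and hide one cost-free action among very many costly ones. Then $\Delta\equiv0$ is achievable, although every Lagrangian problem with a positive multiplier has linear regret.

\section{Preliminaries}
Let $\cM$ be any set of MDPs on common finite state and action spaces, with reward $r$ and costs $c_1,\dots,c_M$ taking values in $[0,1]$. The agent knows $\cM$ but not the true $p\in\cM$.

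\begin{assumption}\label{as:rec}
The process starts in a state $s^\circ$. For every $p\in\cM$, from every state and under every policy, the expected time until the next visit to $s^\circ$ is at most a known integer $H$.
\end{assumption}

This holds when the hitting time $T_M$ that enters the bounds of~\cite{sgs} is bounded over $\cM$. It also holds for all episodic MDPs and bandit problems. Random payoffs can be made part of the state.

\subsection{Notation}
Let $M\ge1$, $d=M+1$ and $T\ge3$. Coordinates in $\bR^d$ are numbered $0,\dots,M$. Inequalities between vectors, and their quotients, are componentwise. The vector of ones is $\one$. The simplex $\cU=\{u\ge0:\|u\|_1=1\}$ is the set of \emph{prices}. The letters $C,c$ denote positive universal constants. For $\delta\in(0,1)$ put
\begin{gather*}
L=2H\lceil\log_2(T/\delta)\rceil,\quad \Lambda=(d+3)\log(2dT/\delta),\\
\zeta=2\sqrt{LT\Lambda}=O\big(\sqrt{HMT}\log(MT/\delta)\big).
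\end{gather*}

\subsection{Constrained MDPs}
Define the payoff vector $x=(r,1-c_1,\dots,1-c_M)$ and write $x_t=x(s_t,a_t)$. Let $V(p)$ be the polytope of all vectors $\sum_{s,a}\chi(s,a)x(s,a)$, where $\chi$ is a probability vector with
\[
\sum_a\chi(s,a)=\sum_{s',a'}\chi(s',a')p(s',a',s)\quad\text{for all }s.
\]
Fix thresholds $c^{ub}\in[0,1]^M$ and put
\[
v(\rho)=(\rho,1-c_1^{ub},\dots,1-c_M^{ub}).
\]
We call $p$ \emph{feasible} if $v(0)\le v'$ for some $v'\in V(p)$. In that case the optimal reward $r\ust$ is the largest $\rho$ such that $v(\rho)\le v'$ for some $v'\in V(p)$~\cite{altman}.

\subsection{Learning Algorithms and Regret Vector}
An algorithm maps histories to distributions on actions. As in~\cite{sgs}, its regret vector is
\[
\Delta(t)=t\,v(r\ust)-\sum_{l\le t}x_l .
\]
Coordinate $0$ is the reward regret, and coordinate $i\ge1$ is the $i$-th cost regret.

\begin{definition}
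A vector $z\ge0$ belongs to $\cZ_\delta$, the set of \emph{achievable} vectors, if some algorithm satisfies
\[
\bP\big(\Delta(t)\le z\ \ \forall t\le T\big)\ge1-\delta
\]
for all feasible $p\in\cM$. It belongs to $\cW_\delta$ if for each $w\ge0$ some algorithm $\phi_w$ satisfies
\begin{equation}\label{eq:half}
\bP\big(w\cdot\Delta(t)\le w\cdot z\ \ \forall t\le T\big)\ge1-\delta
\end{equation}
for all feasible $p\in\cM$.
\end{definition}

Thus $\cW_\delta$ is an intersection of half-spaces, one for each $w$, and $\cZ_\delta\subseteq\cW_\delta$.

\section{Explore-or-Replay: A Learning Algorithm for CMDPs}
Fix $z\in\cW_\delta$ with $z\ge\zeta\one$. If $\zeta\ge T$, every algorithm has regret at most $z$ on every window. So assume $\zeta<T$, which implies $L\le\zeta/2$.

\emph{Cycles}: The visits to $s^\circ$ divide time into cycles. In the analysis we let the cycle in progress at time $T$ run to its end, and we ignore later cycles. Let $\tau_k$ be the minimum of $L$ and the length of cycle $k$, and let $X_k$ be the total payoff of its first $\tau_k$ steps. For $\rho\in[0,1]$ put
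\[
y_k(\rho)=\big(X_k-\tau_kv(\rho)\big)/z .
\]
Then $\|y_k(\rho)\|_\infty\le\tau_k/\zeta\le1/2$. The algorithm keeps an optimistic estimate $\rho_k$ of $r\ust$, with $\rho_0=1$. We write $\hat y_k=y_k(\rho_k)$.

\emph{Requested Prices}: The price requested for cycle $k$ is $u_k=G_k/\|G_k\|_1$, where $G_1=\one$ and
\begin{equation}\label{eq:hedge}
G_{k+1,i}=1+G_{k,i}\exp(u_k\cdot\hat y_k-\hat y_{k,i}).
\end{equation}
This is a sleeping-experts rule~\cite{bm}. The task in cycle $k$ is to make $u_k\cdot\hat y_k$ nonnegative on average.

\emph{Records}: Each cycle is used either for exploration or for replay. In an exploration cycle $k$, a copy of some $\phi_w$ is resumed for one cycle. The copy sees only its own cycles. Its history determines the policy $\pi_k$ that it follows during the cycle, and $\pi_k$ is stored.

A grid of side $1/(dT)$ partitions $\cU$ into at most $(dT+1)^d$ convex \emph{cells} of $\ell_1$-diameter at most $1/T$. Before cycle $k$ is played, it receives a weight $\lambda_k(Q)\in[0,1]$ for each cell $Q$, and a further weight $\lambda_k(*)$. A \emph{record} is a triple $B=(Q,j,k)$, where $Q$ is a cell or $*$, and $j\le k$. Its value is
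\[
Y_B(\rho)=\sum_{l=j}^k\lambda_l(Q)\,y_l(\rho).
\]
To \emph{replay} $B$ is to draw $l\in\{j,\dots,k\}$ with probability proportional to $\lambda_l(Q)$, and follow $\pi_l$ for one cycle. The prices for which no record is yet known to be good form the set
\begin{equation}\label{eq:P}
P_k=\{u\in\cU:\ u\cdot Y_B(\rho_k)\le1\ \ \forall B\text{ ending by }k\},
\end{equation}
with $P_0=\cU$. The estimates $\rho_k$ will not increase, so these closed convex sets are nested.

\emph{Episodes}: Let $\omega$ be the measure with density $u_0^M$ on $\cU$. An episode that opens at cycle $k$ fixes $P=P_{k-1}$, the probability measure $\mu=\omega(\cdot\cap P)/\omega(P)$, and the mean $w$ of $\mu$. It starts a fresh copy of $\phi_{w/z}$.

Put $\alpha=1/(20M)$. For each exploration cycle $k$ of the episode we choose a probability measure $\nu_k\le5\mu$ on $P_{k-1}$ whose mean $q_k$ satisfies
\begin{equation}\label{eq:balance}
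(1+\alpha)\,w=q_k+\alpha u_k .
\end{equation}
It exists by Lemma~\ref{lem:geo} below.

Identity~\eqref{eq:balance} is the main idea. The learner does well at the price $w$. If it does badly at the requested prices $u_k$, then it must do well at the prices $q_k$. Suitably weighted mixtures of its past policies then remove a fixed fraction of $P$.

\begin{algorithm}[t]
\caption{Explore-or-Replay}\label{alg}
\begin{algorithmic}[1]
\For{cycles $k=1,2,\dots$}
\If{some $u\in\cU\setminus P_{k-1}$ has $\|u-u_k\|_1\le2/T$}
\State Set all weights $\lambda_k$ to $0$, and $\rho_k=\rho_{k-1}$.
\State Replay a record $B$ with $u\cdot Y_B(\rho_{k-1})>1$.
\Else
\State Open an episode if none is open.
\State Set $\lambda_k(*)=1$ and $\lambda_k(Q)=\nu_k(Q)/(5\mu(Q))$, with $0/0=0$.
\State Let the episode's learner play one cycle.
\State Let $\rho_k$ be the largest $\rho\in[0,\rho_{k-1}]$ such that $w\cdot\sum_ly_l(\rho)\ge-1$, the sum being over the exploration cycles of this episode so far. If there is none, set $\rho_k=\rho_{k-1}$.
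\State Close the episode if $\mu(P_k)<0.9$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\cM$ satisfy Assumption~\ref{as:rec}, and let $z\in\cW_\delta$ with $z\ge\zeta\one$. Put
\[
K=CM(M+\log T)\log T,\quad\delta'=(3+19M\log T)\delta .
\]
For every feasible $p\in\cM$, with probability at least $1-\delta'$, Algorithm~\ref{alg} satisfies
\[
\Delta(t)-\Delta(t')\le Kz\quad\text{for all }0\le t'\le t\le T.
\]
In particular,
\[
\cZ_\delta\subseteq\cW_\delta,\qquad K\big(\cW_\delta\cap\{z\ge\zeta\one\}\big)\subseteq\cZ_{\delta'}.
\]
\end{theorem}

The proof uses neither feasibility nor the definition of $r\ust$. The theorem therefore holds for any benchmark $r\ust(p)\in[0,1]$, on the set of those $p$ for which~\eqref{eq:half} holds. Examples are the best reward within a restricted policy class, or a fixed fraction of the optimum. It also gives the following form of Blackwell's theorem.

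\begin{corollary}\label{cor:blackwell}
Let Assumption~\ref{as:rec} hold, let $f_t=f(s_t,a_t)\in[0,1]^D$, and let $\cC\subseteq[0,1]^D$ be compact and convex. Suppose that for each $\theta$ with $\|\theta\|_1=1$, some algorithm ensures on each $p\in\cM$, with probability at least $1-\delta$, that
\[
\sum_{l\le t}\theta\cdot f_l\ge t\min_{\xi\in\cC}\theta\cdot\xi-R\quad\forall t\le T.
\]
Define $K,\zeta,\delta'$ with $M=2D$. Then a single algorithm ensures on each $p\in\cM$, with probability at least $1-\delta'$, that for all time windows $I\subseteq\{1,\dots,T\}$,
\[
\operatorname{dist}_\infty\Big(\sum_{t\in I}f_t,\ |I|\,\cC\Big)\le2K\max\{R+1,\zeta\}.
\]
\end{corollary}
\begin{IEEEproof}
Let each action also name a point $\xi_t$ of a finite $1/T$-net of $\cC$. Use zero reward, the benchmark $0$, the $2D$ costs $(1\pm(f_{t,i}-\xi_{t,i}))/2$, and thresholds $1/2$. A weighted regret equals $\sum_t\theta\cdot(\xi_t-f_t)$ for some $\theta$ with $\|\theta\|_1\le\|w\|_1$. Always naming the net point that minimizes $\theta\cdot\xi$ shows that $\max\{R+1,\zeta\}\one\in\cW_\delta$. Apply Theorem~\ref{th:main} and note that $\sum_{t\in I}\xi_t\in|I|\,\cC$.
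\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}
We use Gr\"unbaum's inequality: under a log-concave probability measure, every closed half-space that contains the mean has measure at least $1/e$~\cite{lv}. The density $u_0^M$ is log-concave. Since $\cU$ has dimension $M$, a change of variables gives
\begin{equation}\label{eq:homo}
\omega\big(sA+(1-s)a\big)\ge s^{2M}\omega(A)
\end{equation}
for measurable $A\subseteq\cU$, $a\in\cU$ and $s\in[0,1]$.

\begin{lemma}\label{lem:geo}
Let $P,\mu,w$ belong to an episode, let $a\in P$, and let $P'\subseteq P$ be closed and convex with $\mu(P')\ge0.9$. Then:
\begin{enumerate}
\item[(i)] $w\in P'$;
\item[(ii)] $a_0\le2w_0$;
\item[(iii)] some probability measure $\nu\le5\mu$ on $P'$ has mean $q=(1+\alpha)w-\alpha a$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Otherwise a closed half-space containing $w$ would miss $P'$, and then $\mu(P')\le1-1/e$.

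(ii) By convexity, $(1-s)P+sa\subseteq P$, so
\[
\omega(P)\ge(1-s)^M\int_P\big((1-s)u_0+sa_0\big)^Mdu .
\]
Equality holds at $s=0$. Differentiating there gives $a_0\int_Pu_0^{M-1}\le2\int_Pu_0^M$, that is, $a_0\bE_\mu[1/u_0]\le2$. By Jensen's inequality, $\bE_\mu[1/u_0]\ge1/w_0$.

(iii) Fix $\theta\in\bR^d$ and let $A=\{u\in P:\theta\cdot u<\theta\cdot q\}$. The map $u\mapsto(u+\alpha a)/(1+\alpha)$ sends $q$ to $w$, so it sends $A$ into $\{u\in P:\theta\cdot u<\theta\cdot w\}$. By~\eqref{eq:homo} and Gr\"unbaum's inequality,
\[
\mu(A)\le(1+\alpha)^{2M}(1-1/e)\le e^{0.1}(1-1/e)<0.7 .
\]
Hence $\mu(P'\setminus A)\ge0.2$. Conditioning $\mu$ on $P'\setminus A$ gives a probability measure $\nu\le5\mu$ on $P'$ whose mean $\bar u$ satisfies $\theta\cdot\bar u\ge\theta\cdot q$. The means of all probability measures $\nu\le5\mu$ on $P'$ form a convex set. This set is compact, because their densities form a weakly compact subset of $L^2(\mu)$. No $\theta$ strictly separates it from $q$, so it contains $q$.
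\end{IEEEproof}

\begin{lemma}\label{lem:count}
Every episode has $\omega(P)>0$, and there are at most $E=1+19M\log T$ episodes.
\end{lemma}
\begin{IEEEproof}
If an episode opens at cycle $k$, then $P$ contains $\cU/T+(1-1/T)u_k$. By~\eqref{eq:homo}, $\omega(P)\ge T^{-2M}\omega(\cU)$. Each closed episode multiplies $\omega(P)$ by less than $0.9$, and $2/\log(10/9)<19$.
\end{IEEEproof}

We next define the good event. Let $\cF_k$ be the history through cycle $k$, and put $m_k(\rho)=\bE[y_k(\rho)\mid\cF_{k-1}]$. For an exploration cycle, $m_k(\rho)$ is the expected value of $y(\rho)$ in a cycle played with $\pi_k$.

Let $\cG_1$ be the event that no cycle is longer than $L$. By Markov's inequality, each stretch of $2H$ steps contains a return to $s^\circ$ with conditional probability at least $1/2$. So a given cycle is longer than $L$ with conditional probability at most $\delta/T$, and $\bP(\cG_1^c)\le\delta$.

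Let $\cG_2$ be the event that, for all $j\le k$ such that cycle $k$ is completed by time $T$, all $Q$ and all $\rho\in[0,1]$,
\begin{align}
\Big\|\sum_{l=j}^k\lambda_l(Q)\big(y_l(\rho)-m_l(\rho)\big)\Big\|_\infty&\le1,\label{eq:conc1}\\
\Big|\sum_{\substack{j\le l\le k\\ l\text{ replay}}}u_l\cdot\big(\hat y_l-m_l(\rho_{l-1})\big)\Big|&\le1.\label{eq:conc2}
\end{align}
The sum in~\eqref{eq:conc1} is affine in $\rho$, so it suffices to treat $\rho\in\{0,1\}$. The weights, the requested price and the type of a cycle are fixed before it is played. We may therefore apply Lemma~\ref{lem:conc} of Appendix~\ref{app:conc} to the sequences $z_i\lambda_l(Q)y_{l,i}(\rho)$, and to $\zeta u_l\cdot\hat y_l$ restricted to replay cycles. Counting sequences, windows and signs gives at most $(2dT)^{d+3}$ cases. Hence $\bP(\cG_2^c)\le\delta$.

Let $\cG_3$ be the event that every learner meets its guarantee~\eqref{eq:half} on the cycles it plays. A learner is paused and resumed only at $s^\circ$. We may thus generate its actions and transitions from a source of randomness of its own. Conditionally on the past at the opening of its episode, its cycles then form an initial segment of an ordinary trajectory of $\phi_{w/z}$. Hence $\bP(\cG_3^c)\le E\delta$.

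From now on we work on $\cG=\cG_1\cap\cG_2\cap\cG_3$, which has probability at least $1-\delta'$. We consider only cycles completed by time $T$.

Since $(w/z)\cdot z=1$, a learner's guarantee says that $w\cdot\sum_ly_l(r\ust)\ge-1$ after each of its cycles. By induction, $r\ust$ is always a candidate in line~9. So the inequality in that line holds at $\rho_k$, and
\begin{equation}\label{eq:opt}
\rho_k\ge r\ust\quad\text{for all }k.
\end{equation}

\begin{lemma}\label{lem:replay}
The sum of $u_k\cdot\hat y_k$ over the replay cycles of any window is at least $-2$.
\end{lemma}
\begin{IEEEproof}
Suppose that cycle $k$ replays $B$, with $u$ as in line~2. From $u\cdot Y_B(\rho_{k-1})>1$ and~\eqref{eq:conc1} we get $\sum_l\lambda_l(Q)\,u\cdot m_l(\rho_{k-1})>0$, the sum being over the cycles of $B$. By the definition of replay, $u\cdot m_k(\rho_{k-1})>0$. Hence $u_k\cdot m_k(\rho_{k-1})\ge-1/T$. Sum over $k$ and use~\eqref{eq:conc2}.
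\end{IEEEproof}

\begin{lemma}\label{lem:explore}
The sum of $u_k\cdot\hat y_k$ over any consecutive exploration cycles of one episode is at least $-(580M+4\log T+5)$.
\end{lemma}
\begin{IEEEproof}
Replay cycles have zero weight and change neither $\rho_k$ nor $P_k$. We therefore omit them, and number the exploration cycles of the episode $1,2,\dots$. Dropping the last term of the sum costs at most $1/2$. So it suffices to treat cycles $a,\dots,b$ such that the episode is still open after cycle $b$. Then $w\in P_b$ by Lemma~\ref{lem:geo}(i).

Put $\rho=\rho_b$ and $t_j=\tau_1+\dots+\tau_j$. For $j\le b$, line~9 and the record $(*,1,j)$ give
\[
w\cdot\sum_{l\le j}y_l(\rho_j)\ge-1,\qquad w\cdot\sum_{l\le j}y_l(\rho)\le1 .
\]
Subtracting these with the same $j$ gives
\begin{equation}\label{eq:drift}
t_j(\rho_j-\rho)/z_0\le2/w_0 .
\end{equation}
Taking $j=b$ in the first and $j=a-1$ in the second gives
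\begin{equation}\label{eq:wsum}
\sum_{l=a}^bw\cdot y_l(\rho)\ge-2 .
\end{equation}

For a cell $Q$ with $\mu(Q)>0$, let $\bar u^Q$ be the mean of $\mu$ conditioned on $Q$. We claim that
\begin{equation}\label{eq:cell}
\sum_{l=a}^b\lambda_l(Q)\,\bar u^Q\cdot y_l(\rho)\le3+2\bar u^Q_0/w_0 .
\end{equation}
Let $j$ be the last index in $\{a,\dots,b\}$ with $\lambda_j(Q)>0$. The claim is clear if there is no such index or if $j=a$. Otherwise $\nu_j(Q)>0$, so some $u\in Q$ lies in $P_{j-1}$. By~\eqref{eq:P},
\[
\sum_{l=a}^{j-1}\lambda_l(Q)\,u\cdot y_l(\rho_{j-1})\le1 .
\]
Replacing $u$ by $\bar u^Q$ adds at most $1$, since $Q$ has diameter at most $1/T$. Replacing $\rho_{j-1}$ by $\rho$ then adds at most $2\bar u_0^Q/w_0$, by~\eqref{eq:drift}. The term $l=j$ adds at most $1$. This proves~\eqref{eq:cell}.

The point $q_l$ is within $\ell_1$-distance $1/T$ of
\[
\sum_Q\nu_l(Q)\bar u^Q=5\sum_Q\mu(Q)\lambda_l(Q)\bar u^Q .
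\]
Moreover $\sum_Q\mu(Q)\bar u^Q=w$. Averaging~\eqref{eq:cell} over the cells therefore gives
\[
\sum_{l=a}^bq_l\cdot y_l(\rho)\le1+5(3+2)=26 .
\]
By~\eqref{eq:balance} and~\eqref{eq:wsum},
\[
\sum_{l=a}^bu_l\cdot y_l(\rho)\ge-\frac{2(1+\alpha)+26}{\alpha}\ge-580M .
\]
It remains to pass from $y_l(\rho)$ to $\hat y_l$. Each $u_l$ lies in $P$, so $u_{l,0}\le2w_0$ by Lemma~\ref{lem:geo}(ii). By~\eqref{eq:drift}, the loss is
\[
\sum_{l=a}^bu_{l,0}\,\frac{\tau_l(\rho_l-\rho)}{z_0}\le4\sum_{l\le b}\frac{\tau_l}{t_l}\le4(1+\log T).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
The exponents in~\eqref{eq:hedge} have absolute value at most $2\|\hat y_k\|_\infty\le1$, and their $u_k$-weighted mean is zero. Since $e^s\le1+s+s^2$ for $|s|\le1$,
\[
\|G_{k+1}\|_1\le d+\|G_k\|_1\big(1+4\|\hat y_k\|_\infty^2\big).
\]
Also $4\sum_k\|\hat y_k\|_\infty^2\le4LT/\zeta^2\le1$. Hence $\|G_{k+1}\|_1\le ed(k+1)\le6dT$. As $G_{j,i}\ge1$, iterating~\eqref{eq:hedge} from $j$ to $k$ gives
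\[
\sum_{l=j}^k\hat y_{l,i}\ge\sum_{l=j}^ku_l\cdot\hat y_l-\log(6dT)
\]
for every coordinate $i$. By Lemmas~\ref{lem:count}--\ref{lem:explore}, the right side is at least
\[
-E(580M+4\log T+5)-2-\log(6dT).
\]
By~\eqref{eq:opt}, $y_l(r\ust)\ge\hat y_l$. The regret incurred during cycles $j,\dots,k$, divided by $z$, equals $-\sum_{l=j}^ky_l(r\ust)$. A time window consists of complete cycles and at most two partial ones, and the latter add at most $z$. This proves the theorem.
\end{IEEEproof}

\section{Non-Achievable Regret Vectors}
We now show that the factor $M^2$ is inherent. One factor $M$ counts the questions that the agent must ask in sequence. The other arises because all regrets must be kept balanced while each question is being answered.

\begin{theorem}\label{th:lower}
Let $M\ge2$, $T\ge CM^{20}$, and let $R\le T^{2/3}$ be a positive integer. There is a class of feasible deterministic MDPs satisfying Assumption~\ref{as:rec} with $H=2$, for which $R\one\in\cW_0$ but
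\[
c\,\frac{M^2\log T}{\log M}\,R\one\notin\cZ_{1/2}.
\]
\end{theorem}
For $\delta=1/T$, this range of $R$ includes values above $\zeta$.

\begin{IEEEproof}
Put $m=\lfloor M/2\rfloor$, $k=\lfloor(\log_2T)/6\rfloor$, and
\begin{gather*}
\beta=\Big\lfloor\frac{mk}{4(\log_2(m+1)+3)}\Big\rfloor,\qquad B=\frac{\beta mR}9,\\
n=4\beta m^2R,\qquad\gamma=\frac1{2\beta m^2}.
\end{gather*}
For large $C$ we have $\beta\ge1$ and $T^{1/6}\ge m^3k$. It suffices to show that $B\one\notin\cZ_{1/2}$.

\emph{Payoffs.} All thresholds are $1/2$. Play proceeds in rounds of two steps. The action at $s^\circ$ pays $\one/2$ and leads to a state that displays a message and a vector $y$. That state pays $\one/2+y$ and leads back to $s^\circ$. We describe $y$ by the linear form $u\mapsto u\cdot y$. For $i=1,\dots,m$ define the \emph{toll}
\[
f_i(u)=\frac12\Big(u_i-\frac1m\sum_{j=1}^mu_j-\gamma u_0\Big).
\]
A string in $\{0,1\}^{mk}$ is read as $m$ words of $k$ bits. Each word selects a subinterval of $[0,1/m]$ by $k$ successive bisections. The MDP has a hidden string $\theta$. For $\sigma\ne\theta$, let $j(\sigma)$ be the first position at which $\sigma$ and $\theta$ differ. If this position lies in word $i$ and its bisection point is $h$, put
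\[
g_\sigma(u)=\pm\tfrac12(u_{m+i}-hu_0),
\]
with the plus sign when $\sigma$ selects the upper half. Put $g_\theta=0$ and $j(\theta)=mk$. Thus $g_\sigma$ is determined by $\sigma$ and the first $j(\sigma)$ bits of $\theta$.

\emph{Actions.} Each pair $(\sigma,i)$ is a \emph{chain} with levels $0,\dots,n$. Each level has a key in $\{1,\dots,10T\}$. The keys of level $0$ are public, and the others are hidden. An action names a chain, a level and a key. A correct key at a level below $n$ yields $f_i$ and displays the next key. A correct key at level $n$ yields $g_\sigma$. A wrong key yields the form $-u_0/2$ and no message. The class consists of all choices of $\theta$ and of the hidden keys.

Let $u\ust_0=1$, let $u\ust_{m+i}$ be the center of the interval selected by word $i$ of $\theta$, and let the other coordinates be $0$. Then $\|u\ust\|_1\le2$, and
\begin{equation}\label{eq:loss}
f_i(u\ust)=-\frac\gamma2,\qquad g_\sigma(u\ust)\le-\frac{2^{-k}}{4m}\quad(\sigma\ne\theta).
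\end{equation}
So $u\ust\cdot y\le0$ always, while $y=0$ can be repeated forever. Hence every member of the class is feasible, with $r\ust=1/2$.

\emph{Each weighted sum is easy.} Given $w$, choose $i\in\{1,\dots,m\}$ with the largest $w_i$. Then $f_i(w)\ge-\gamma w_0/2$. Build $\sigma$ by selecting, in word $j$ at bisection point $h$, the upper half exactly when $w_{m+j}\ge hw_0$. Then $g_\sigma(w)\ge0$, whatever $\theta$ is. Follow the chain $(\sigma,i)$ and then repeat its last level. The weighted regret never exceeds $n\gamma w_0/2=Rw_0$. So $R\one\in\cW_0$.

\emph{The vector is hard.} Fix an algorithm, and draw $\theta$ and the hidden keys independently and uniformly. Modify the game so that a hidden key counts as wrong until it has been displayed. In the modified game, undisplayed keys are independent of the history. The two games thus differ with probability at most $1/10$. We analyze the modified game, and stop it as soon as some regret exceeds $B$.

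Let $n_i$ count the tolls $f_i$ paid so far, and let $\bar n$ be the average of these counts. Regret $i$ equals $(\bar n-n_i)/2$. So before the game is stopped,
\[
\bar n-2B\le n_i\le\bar n+2(m-1)B .
\]
Divide the sequence of tolls into blocks of $mn/4$. Within one block each $n_i$ grows by at most $n/4+2mB\le n/2$. Call a chain \emph{ripe} once $n/2$ tolls have been paid on it. It follows that the last level of a chain can be played only if the chain was already ripe when the most recent block was completed.

Let $J_b$ be the largest $j(\sigma)$ over chains that are ripe at the end of block $b$, with $J_0=0$ and $\max\emptyset=0$. Let $N_b$ count the chains that became ripe during that block. If block $b$ is never completed, put $J_b=J_{b-1}$ and $N_b=0$.

Condition on the keys, the algorithm's randomness, $J_{b-1}$ and the first $J_{b-1}$ bits of $\theta$. These determine the play through block $b$. The value $J_b$ is then found by reading further bits of $\theta$ until every ripe string has met a mismatch or the bits run out. By induction, the unread bits remain uniform. So $J_b-J_{b-1}>s$ has conditional probability at most $N_b2^{-s}$. Hence the conditional mean of $J_b-J_{b-1}$ is at most $\log_2(N_b+1)+3$.

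Since $\sum_{b\le\beta}N_b\le\beta m/2$, concavity of the logarithm gives
\[
\bE J_\beta\le\beta\big(\log_2(m+1)+3\big)\le mk/4 .
\]
Thus $J_\beta<mk$ with probability at least $3/4$. Suppose that this happens and that the game is never stopped. Then $u\ust\cdot\Delta(T)\le2B$.

If block $\beta$ is completed, \eqref{eq:loss} gives $u\ust\cdot\Delta(T)\ge\beta mn\gamma/8=\beta mR/4>2B$. If it is not, then $g_\theta$ is never obtained, and
\[
u\ust\cdot\Delta(T)\ge\frac T3\min\Big\{\frac{T^{-1/6}}{4m},\frac1{4\beta m^2}\Big\}>2B,
\]
because $R\le T^{2/3}$ and $T^{1/6}\ge m^3k\ge3\beta m^2$. Both cases are contradictory.

In the original game, therefore, some regret exceeds $B$ with probability at least $3/4-1/10>1/2$. The same then holds for some fixed member of the class.
\end{IEEEproof}

Theorem~\ref{th:main} assumes weighted bounds at all times, and a recurrent state. Neither assumption can be removed.

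\begin{proposition}\label{prop:fail}
Let $M=2$.
\begin{enumerate}
\item[(a)] If $4$ divides $T$, there is a class satisfying Assumption~\ref{as:rec} with $H=2$ in which each $w$ admits an algorithm with $w\cdot\Delta(T)\le0$. Yet every algorithm has $\max_i\Delta_i(T)\ge T/8$ with probability at least $0.9$ on some member.
\item[(b)] For each positive integer $R\le T$, there is a class of communicating MDPs of diameter $1$ with $R\one\in\cW_0$ and $B\one\notin\cZ_{1/2}$ for all $B<\sqrt{RT}/12$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The reward is constant, and we list only the payoff coordinates $1$ and $2$. As above, no hidden key is guessed, except with probability $1/10$.

(a) Use two-step rounds and two chains, each with $n=T/4$. A round at the last level of the first chain pays $(1,0)$ in total, and one at the last level of the second pays $(0,1)$. Everything else pays $(0,0)$. The thresholds are $7/8$. Following the chain with the larger weight earns $\max\{w_1,w_2\}T/4\ge(w_1+w_2)T/8$. There is no time to collect from both chains, so one regret equals $T/8$.

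(b) Two rooms pay $(1,0)$ and $(0,1)$ per step, and the process starts in one of them. They are joined in each direction by a one-way corridor of $R$ steps that pays $(0,0)$. An action containing a hidden key moves to any desired state, so the diameter is $1$. The thresholds are $1/2$. Walking to the room with the larger weight shows that $R\one\in\cW_0$.

Suppose that the key is not found and that both regrets stay at most $B$. Their sum is the time spent in corridors. So both stay in $[-B,B]$, and there are at most $2B/R$ completed crossings. Each stay in a room lasts at most $4B$ steps. Hence $T\le2B+4B(1+2B/R)$, which forces $B\ge\sqrt{RT}/12$.
\end{IEEEproof}

\section{Achievable Regret Vectors Under Arbitrary Thresholds}
Let $g(w)=\max_{v\in V(p)}w\cdot v$ be the optimal gain of the unconstrained MDP with reward $w\cdot x$. Its ordinary regret is
\[
\operatorname{Reg}_w(t)=t\,g(w)-\sum_{l\le t}w\cdot x_l .
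\]
For any feasible thresholds, $w\cdot\Delta(t)\le\operatorname{Reg}_w(t)$. So if each unconstrained problem can be learned with regret at most $w\cdot z$ at all times, Theorem~\ref{th:main} applies for all thresholds. The converse also holds.

\begin{theorem}\label{th:converse}
Let Assumption~\ref{as:rec} hold, and suppose that $z\ge\zeta\one$ belongs to $\cZ_\delta$ for every choice of thresholds. Put $K'=Cd^{11}\log^3T$. Then for each $w\ge0$ there is an algorithm such that, for all $p\in\cM$,
\[
\bP\big(\operatorname{Reg}_w(t)\le K'\,w\cdot z\ \ \forall t\le T\big)\ge1-K'\delta .
\]
\end{theorem}

Write $R\ust(w)$ for the minimax high-probability value of $\max_{t\le T}\operatorname{Reg}_w(t)$ over $\cM$. Above the noise level, the vectors that are achievable for all thresholds thus form the set
\[
\{z:\ w\cdot z\ge R\ust(w)\ \ \forall w\ge0\},
\]
up to factors in $z$ and $\delta$ that are polynomial in $M$ and $\log T$.

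\begin{IEEEproof}
We may assume $\zeta<T$ and $w\ne0$. Divide payoff coordinate $i$ by $z_i$, and rescale $w$ accordingly. We may then take $z=\one$ and $w\in\cU$. Put $V=V(p)-\bR^d_+$ and $g=g(w)$ in these units.

\emph{Observed averages.} Under any policy, the expected state-action counts of a cycle satisfy the balance equations. So the expected payoff of a cycle, divided by its expected length, lies in $V(p)$. Truncation at $L$ changes either expectation by at most $H/T$ in the original units. Apply Lemma~\ref{lem:conc} to the lengths and to each payoff coordinate. With probability at least $1-2\delta$, the event $\cG_1$ holds and every run of complete cycles has its total length $t$ and its total payoff $X$ within $\zeta+H$ of their summed conditional means, in the original units. Since $2\zeta+2H\le3\zeta$, in the new units
\begin{equation}\label{eq:wind}
(X-3\cdot\one)/t\in V .
\end{equation}

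\emph{Stages.} A stage has a parameter $\eps$ and a known point $\bar v\in V\cap[0,1]^d$ with $g\le w\cdot\bar v+\eps$. Initially $\eps=1$ and $\bar v=0$. Each stage halves $\eps$. Once $\eps\le1/T$, we run the constrained algorithm for the thresholds given by $\bar v$, which adds at most $2$ to the regret.

Within a stage put $v^\circ=\bar v-\eps\one$ and $\Gamma=g-w\cdot v^\circ\in[\eps,2\eps]$. Let $\kappa=\kappa_0/3$, with $\kappa_0$ as in Lemma~\ref{lem:zero}, and put $n=4/(\kappa\eps)$.

\emph{Tests.} We test a point $v$ with $w\cdot v\ge w\cdot v^\circ$ as follows. Reject at once if some coordinate exceeds the largest possible payoff. Otherwise start the constrained algorithm for the thresholds given by the positive part of $v$. After each cycle, check whether its total payoff $X$ and elapsed time $t$ satisfy $X\ge tv-\one$. Reject if the check fails. Accept if it holds and $t\ge n$.

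A point of $V$ is accepted, except with probability $\delta$. By~\eqref{eq:wind}, an accepted point has $v-\kappa\eps\one\in V$. On $\cG_1$, every initial segment of a test has regret at most $2\eps n+2=8/\kappa+2$.

\emph{Optimization.} For $y\in\bR^d$ put $\tilde y=y+(1-w\cdot y)\one$, so that $w\cdot\tilde y=1$. Define
\[
F(y)=\inf\{s>0:\ v^\circ+\eps\tilde y/s\in V\}.
\]
Since $V$ contains $v^\circ+\eps[-1,1]^d$, the function $F$ is convex and $2$-Lipschitz, and $F(y)\le\|\tilde y\|_\infty$. Its minimum is $\eps/\Gamma\ge1/2$. It is attained at $(v^w-v^\circ)/\Gamma$, where $v^w\in V(p)$ attains $g$. This point has Euclidean norm at most $2T\sqrt d$.

If the test of $v^\circ+\eps\tilde y/s$ rejects, then $F(y)>s$. If it accepts, mix $v^\circ+\eps\tilde y/s-\kappa\eps\one$ with $\bar v$ in the ratio $1:\kappa$ to see that $F(y)\le(1+\kappa)s$. Bisection on $\log s$, between $s=1/4$ and $s=\|\tilde y\|_\infty$, therefore yields a value $\hat F(y)$ with
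\[
F(y)\le\hat F(y)\le(1+\kappa)^2F(y)\le(1+\kappa_0)F(y).
\]
By Lemma~\ref{lem:zero} we find $y$ with $\hat F(y)\le1.1\,\eps/\Gamma$. The positive part of $v^\circ+\eps\tilde y/\hat F(y)$ lies in $V\cap[0,1]^d$. Its weighted value is at least $g-\Gamma/11\ge g-\eps/2$. It serves as the next $\bar v$.

There are $O(\log T)$ stages. Each uses $O(d^6\log d\,\log(dT))$ evaluations, and each evaluation uses $O(\log(d\log T))$ tests. A test costs $O(d^{4.5}\log d)$. The product is at most $K'$, and a union bound over the tests completes the proof.
\end{IEEEproof}

\section{Conclusions and Future Work}
For every class of MDPs with a recurrent state, weighted sums of the regrets determine the achievable regret vectors above the noise level. The loss is a factor $M^2$, up to logarithms, and this is the correct order.

Several questions remain. Our results are statistical: Algorithm~\ref{alg} keeps a number of records that is exponential in $M$. The bounds of Theorems~\ref{th:main} and~\ref{th:lower} differ by logarithmic factors, and the exponent in Theorem~\ref{th:converse} has not been optimized. For general communicating classes, Proposition~\ref{prop:fail} shows that weighted sums and the diameter do not suffice, and we do not know the right characterization.

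\appendices
\section{Concentration Over Cycles}\label{app:conc}
\begin{lemma}\label{lem:conc}
Let $\zeta<T$, and let $\xi_l$ be $\cF_l$-measurable with $|\xi_l|\le\tau_l$. Fix $j\le k$. The probability that cycle $k$ is completed by time $T$ and
\[
\Big|\sum_{l=j}^k\big(\xi_l-\bE[\xi_l\mid\cF_{l-1}]\big)\Big|>\zeta
\]
is at most $2e^{-\Lambda}$.
\end{lemma}
\begin{IEEEproof}
Put $\eta=\sqrt{\Lambda/(LT)}$, so that $\eta L=\zeta/(2T)<1/2$. Since $e^{s-s^2}\le1+s$ for $|s|\le1/2$, the variable $\exp(\eta\xi_l-\eta^2\xi_l^2-\eta\bE[\xi_l\mid\cF_{l-1}])$ has conditional mean at most $1$. By Markov's inequality for the product, the sum is at most $\eta\sum_l\xi_l^2+\Lambda/\eta$, except with probability $e^{-\Lambda}$. If cycle $k$ is completed by time $T$, then $\sum_l\xi_l^2\le LT$, and this bound is at most $\zeta$. The same argument applies to $-\xi_l$.
\end{IEEEproof}

\section{A Result Used in the Proof of Theorem~\ref{th:converse}}
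The following adapts the pyramid construction of~\cite{ny} to relative errors. Norms are Euclidean. Put
\[
\beta=\frac1{4d^{3/2}},\quad J=\lceil32d^3\log(4d)\rceil,\quad\kappa_0=\frac{\beta}{400(J+1)}.
\]
\begin{lemma}\label{lem:zero}
Let $d\ge2$. Let $F:\bR^d\to[1/2,\infty)$ be convex and $2$-Lipschitz, with a minimizer of norm at most $D$, where $D\ge2$. Suppose that a query at $y$ returns $\hat F(y)\in[F(y),(1+\kappa_0)F(y)]$. Then $O(d^6\log d\,\log D)$ queries, at points of norm at most $D^{O(d^2)}$, suffice to find $y$ with $\hat F(y)\le1.1\min F$.
\end{lemma}
\begin{IEEEproof}
We return the query with the smallest answer. It suffices to show that some queried point has $F\le1.01\min F$. Suppose that none does. The set
\[
Y=\{y:\ \|y\|\le D+1,\ F(y)\le1.01\min F\}
\]
contains a minimizer and a ball of radius $1/400$. We maintain an ellipsoid containing $Y$, starting with the ball of radius $D+1$. One iteration proceeds as follows, in coordinates in which the ellipsoid is the unit ball.

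Query $0$ and the $2d$ points $\pm e_i/(4d)$. Let $\Phi$ be the maximum of $F$ over these $2d$ points, and let $a$ be the one with the largest answer. Next query the points
\[
b=(1-\beta^2)a\pm\beta\|a\|h_i,
\]
where the $h_i$ form an orthonormal basis of $a^\perp$. If some $b$ has $(1+\kappa_0)\hat F(b)>\hat F(a)$, replace $a$ by $b$ and repeat. Halt the whole procedure if $J$ replacements occur in one iteration.

\emph{No replacement is possible.} Then $F(b)\le F(a)$ for all $b$. By convexity, $F\ge F(a)$ on the cone with apex $a$ generated by the vectors $a-b$. With $e=a/\|a\|$, this cone is
\[
\Big\{a+se+\sum_iy_ih_i:\ \beta\sum_i|y_i|\le s\Big\}.
\]
Since $\|a\|\le1/(4d)=\beta\sqrt d$, it contains every $x$ in the unit ball with $e\cdot x\ge1/(2d)$. So $Y$ lies in the rest of the ball. By the shallow-cut lemma~\cite[Sec.~3.3]{gls}, that part lies in an ellipsoid whose volume is at most $e^{-1/(20d)}$ times that of the unit ball, and which is contained in the ball of radius $3$. This is the next ellipsoid.

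\emph{There are $J$ replacements.} Each multiplies $\|a\|^2$ by $1-\beta^2+\beta^4\le1-\beta^2/2$. So the final $a$ has $\|a\|\le\beta/2$, and $2a$ lies in the convex hull of the points $\pm e_i/(4d)$. Therefore
\[
(1+\kappa_0)^{-J-1}\Phi\le F(a)\le\big(F(0)+\Phi\big)/2 .
\]
This gives $F(0)\ge(1-\beta/200)\Phi$, and hence $\Phi-F(0)\le\beta F(0)/199$. For $\|x\|\le1$, the point $-\beta x$ lies in the same convex hull. Thus $(1+\beta)F(0)\le\beta F(x)+\Phi$, so $F(x)\ge\frac{198}{199}F(0)$. Taking $x$ to be a minimizer gives $F(0)\le1.01\min F$, which we excluded.

Every iteration therefore shrinks the ellipsoid. After more than $20d^2\log(400(D+1))$ iterations it is too small to contain $Y$, a contradiction. Each iteration uses $O(dJ)$ queries and at most triples the diameter of the ellipsoid, which gives the stated bounds.
\end{IEEEproof}
\end{document}
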